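# Limits of significance tests for the additive concurrent model when few curves share each time instant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The martingale difference divergence (MDD) test for the additive concurrent model uses no regularity in time, but it needs four curves observed at the same instant. We determine how far this requirement can be relaxed in sparse random designs. The $p$ covariates have a joint density bounded above and below, the effects are $s$-Hölder in the covariates and arbitrary in time, and the error is independent of the covariates, with bounded fourth moment. Let $\mathcal T_k$ be the expected number of instants shared by at least $k$ curves. If the density bounds are wide enough, the smallest uniformly detectable value of the time-averaged squared MDD has order
$$\min\{1,\ \mathcal T_3^{-2s/(4s+p)},\ \mathcal T_4^{-1/2}\}.$$
So pairs of curves do not suffice, whereas triples do when $s>0$. With triples, additivity does not remove the curse of dimensionality, even if only one covariate is active at each instant. Some condition on the density bounds is necessary for this: with nearly uniform covariates, triples attain the rate with $p$ replaced by $1$.

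***Key words:*** additive model, concurrent model, MDD, minimax testing, sparse design.

## 1 Introduction

In a concurrent model, a response curve $Y$ is explained at each time by the current values of $p$ covariate curves $X=(X_1,\dots,X_p)$:
$$Y(t)=m(t,X(t))+\varepsilon(t).\tag{1}$$
The error process is centered and independent of $X$. The model is additive when $m(t,x)=\sum_jF_j(t,x_j)$. Before fitting it, one wants to know whether the covariates matter at all, that is, to test
$$H_0:\ \mathbb E[Y(t)\mid X_j(t)]=\mathbb E[Y(t)]\quad\text{for every instant }t\text{ and every }j.\tag{2}$$

Freijeiro-González, Febrero-Bande and González-Manteiga (2022) test (2) by integrating over time an estimator of the martingale difference divergence of Shao and Zhang (2014). Their statistic only compares curves at a common instant. The effects, the covariate distribution and the error distribution may therefore change freely with $t$. The price is synchrony, since the estimator is a U-statistic of order four. The authors interpolate when a few values are missing, and they leave sparse designs as an open problem.

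Optimal tests for sparse curves usually pool neighbouring instants, which requires smoothness in time. Mostafaiy and Dawood (2026) give such a test for the mean function. The conditional independence tests of Neykov, Balakrishnan and Wasserman (2021) pool in the same way. Without smoothness, each instant has its own nuisance parameters, as in Neyman and Scott (1948).

The closest result for that situation is due to Canonne, Diakonikolas, Kane and Stewart (2018). They test independence in many $2\times2$ tables and show that, in the worst case, tables with three or fewer observations carry no information. This suggests that four curves are indispensable. However, a binary response can follow (1) with a nonconstant regression function only if the error vanishes, so their lower bound does not settle the present question.

We find that four curves are not indispensable, and we obtain the exact cost of having fewer. Suppose that the effects are $s$-Hölder in the covariates, the errors have bounded fourth moments, and the covariate densities lie between sufficiently wide positive bounds. If each of $\mathcal T=O(n)$ instants is shared by $k$ of the $n$ curves, chosen at random, the minimax rates for the averaged squared MDD are as follows.

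| Curves per instant | Smallest detectable signal |
|---|---|
| $k\le2$ | does not tend to zero |
| $k=3$ | $\mathcal T^{-2s/(4s+p)}$ |
| fixed $k\ge4$ | $\mathcal T^{-1/2}$ |

The main point is the lower bound in the middle row. For a single sample with covariate density bounded above and below, additive regression has a one-dimensional rate (Stone, 1985). Here the full dimension $p$ enters the exponent, and the rate is the same as for an unrestricted function of $p$ variables. We also treat random numbers of curves per instant. This identifies the designs in which the MDD statistic is rate optimal and those in which it can be improved by a power of $n$.

Several ingredients come from earlier work. Matching three moments of a random distribution is the idea of Canonne et al. (2018). Squared differences of responses with close covariates are a standard tool in variance estimation (Müller, Schick and Wefelmeyer, 2003). Lower bounds for that problem disguise a rough regression function as noise (Wang et al., 2008; Shen et al., 2020; Aronow and Lopatto, 2026), and our flat-topped bumps follow Shen et al. Random perturbations of the covariate density appear in Robins et al. (2009). The new step is to make a function of *one* covariate indistinguishable from noise, to any prescribed order, unless the sample has near ties in *all* $p$ coordinates.

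Section 2 recalls the MDD and fixes the framework. Section 3 gives the tests and the lower bound, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2 Martingale difference divergence and sampling framework

For real variables $X,Y$ and an independent copy $(X',Y')$,
$$MDD^2(Y\mid X)=-\mathbb E\big[(Y-\mathbb EY)(Y'-\mathbb EY)\,|X-X'|\big].$$
This quantity is nonnegative, and it vanishes exactly when $\mathbb E[Y\mid X]=\mathbb EY$ (Shao and Zhang, 2014). Given $k\ge4$ observations $(x_i,y_i)$, the unbiased estimator $MDD_k^2$ of Zhang, Yao and Shao (2018) is the average of
$$-|x_1-x_2|(y_1-y_3)(y_2-y_4)\tag{3}$$
over all ordered quadruples of distinct observations.

Consider $n\ge4$ independent copies of the process (1) on a grid $t_1,\dots,t_{\mathcal T}$, and write $m_u=m(t_u,\cdot)$. For $s>0$, let $\|\cdot\|_{C^s}$ be the Hölder norm on $[0,1]^p$, with derivatives up to order $\lceil s\rceil-1$. For $s=0$, let it be the supremum norm on measurable functions. Given $L>0$ and $\Lambda\ge1$, we assume for every $u$:

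**(M1)** $X(t_u)$ has a density on $[0,1]^p$ with values in $[1/\Lambda,\Lambda]$.

**(M2)** $m_u$ is additive, $\|m_u\|_{C^s}\le L$ and $\mathbb E\,\varepsilon(t_u)^4\le L^4$.

Nothing links the distributions at different instants, and the dependence over time within $X$ and within $\varepsilon$ is arbitrary. The signal is the grid version of the integrated MDD,
$$\Delta=\frac1{\mathcal T}\sum_{u=1}^{\mathcal T}\sum_{j=1}^pMDD^2\big(Y(t_u)\mid X_j(t_u)\big).$$
On the grid, $H_0$ means $\Delta=0$. This holds exactly when every $m_u$ is constant almost everywhere, because (2) makes $m_u(X(t_u))$ uncorrelated with each of its additive components.

At instant $t_u$ we observe $(X(t_u),Y(t_u))$ for the curves in a set $S_u$ of size $n_u$. The sets $S_u$ are i.i.d., independent of the curves, and uniformly distributed given their sizes. Put $\mathcal T_k=\mathcal T\,\mathbb P(n_1\ge k)$. Sparsity is expressed through a constant $M$:

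**(D)** $\mathcal T_3\le Mn$, and $\mathbb P(n_1=k)\le\mathbb P(n_1\ge4)\,M^k/k!$ for all $k\ge4$.

The risk of a test at separation $r>0$ is its largest type I error under $H_0$ plus its largest type II error over the models with $\Delta\ge r$. Both are taken under (M1)–(M2), and an empty supremum is zero. Let $\mathcal R(r)$ be the infimum of this risk over all tests. We will compare $r$ with
$$\rho=\min\big\{1,\ \mathcal T_3^{-2s/(4s+p)},\ \mathcal T_4^{-1/2}\big\},\tag{4}$$
where a term with $\mathcal T_k=0$ is omitted.

## 3 Significance tests with few curves per instant

### 3.1 Tests based on four and on three curves

The MDD statistic extends to this design by keeping the instants at which it can be computed:
$$U_4=\frac1{\mathcal T_4}\sum_{u:\,n_u\ge4}\ \sum_{j=1}^pMDD^2_{n_u}\big(Y(t_u)\mid X_j(t_u)\big).$$

With three curves, one can ask whether two curves with close covariates have closer responses than an arbitrary pair. The unknown error variance cancels from this comparison, because the error is independent of the covariates.

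**Algorithm 3.1 (Three-curve statistic).**

1. Split $[0,1]$ into intervals of length $h$. Let $K_h^{(j)}(x,x')$ equal $1/h$ if the $j$-th coordinates of $x$ and $x'$ lie in the same interval, and $0$ otherwise. Put $K_h=\prod_jK_h^{(j)}$.
2. At each instant with $n_u\ge3$, average
$$K_h(x_1,x_2)\big\{(y_1-y_3)^2-(y_1-y_2)^2\big\}\tag{5}$$
over all ordered triples of distinct observations.
3. Add these averages and divide by $\mathcal T_3$. Call the result $U_3$.

Let $U_3^{+}$ be the same statistic with $\sum_jK_h^{(j)}$ in place of $K_h$.

**Theorem 3.2.** *Assume (M1), (M2) and (D), and let $\eta\in(0,1)$. There is a constant $C=C(p,s,L,\Lambda,M,\eta)$ such that, for suitable $h$ and critical values, rejecting for large values of the following statistics has risk at most $\eta$:*

*(a) $U_4$, at separation $C\mathcal T_4^{-1/2}$, if $\mathcal T_4>0$;*

*(b) $U_3$, at separation $C\mathcal T_3^{-2s/(4s+p)}$, if $s>0$ and $\mathcal T_3\ge1$;*

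*(c) $U_3^+$, at separation $C\mathcal T_3^{-2s/(4s+1)}$, if $s>0$, $\mathcal T_3\ge1$ and $(p-1)\Lambda^4<p$.*

*In particular, $\mathcal R(C\rho)\le\eta$. Parts (a) and (b) also hold without additivity, for the null hypothesis that every $m_u$ is constant.*

### 3.2 Lower bound

In view of part (c), one might expect a better use of additivity to remove $p$ from part (b). The next result shows that this is impossible.

**Theorem 3.3.** *For every $p\ge1$ and $s\ge0$ there is a finite $\Lambda_0=\Lambda_0(p,s)$ with the following property. Assume (M1) with $\Lambda\ge\Lambda_0$, (M2) and (D), and let $\eta\in(0,1)$. There is $c=c(p,s,L,M,\eta)>0$ such that*
$$\mathcal R(c\rho)\ge1-\eta\qquad\text{whenever }\mathcal T\ge1/c.$$
*The bound remains true if each $m_u$ depends on at most one covariate, which may vary with $u$, and the values of a curve at different instants are independent.*

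Thus (4) is the minimax rate for $\Lambda\ge\Lambda_0$, with no logarithmic gap. For $s=0$ it equals $\min\{1,\mathcal T_4^{-1/2}\}$. If the effects are only bounded, triples therefore add nothing and the MDD statistic is rate optimal.

To see why $p$ appears, suppose that $X_1$ is active at some instants. There, a near tie in $X_1$ makes two responses similar. At other instants $X_2$ may be active, and the density of $X_1$ may concentrate where $F_2(t,X_2)$ is highly variable. There, a near tie in $X_1$ makes two responses dissimilar. The two contributions can cancel. The proof arranges such a cancellation simultaneously for all configurations of ties that leave at least one coordinate untied. The remaining configurations have probability $O(h^p)$.

### 3.3 Curves observed at random instants

**Corollary 3.4.** *Assume (M1)–(M2) with $s>0$ and $\Lambda\ge\Lambda_0$. Fix $\gamma>1$ and $\bar k>0$. Let $\mathcal T=\lceil n^\gamma\rceil$, and observe each curve at each instant independently with probability $\bar k/\mathcal T$. Put $\gamma^*=(4s+4p)/(4s+3p)$. As $n\to\infty$, the minimax rate is*
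$$\rho\asymp\begin{cases}n^{-(4-3\gamma)/2},&1<\gamma\le\gamma^*,\\ n^{-2s(3-2\gamma)/(4s+p)},&\gamma^*<\gamma<3/2,\\ 1,&\gamma\ge3/2.\end{cases}$$
*The statistic $U_4$ attains the first rate and $U_3$ the second. In the second range, every test that discards the instants with $n_u<4$ is slower by a power of $n$. For $\gamma\ge4/3$, its separation rate cannot tend to zero.*

*Proof.* The size $n_1$ is binomial with mean $\bar n=n\bar k/\mathcal T\to0$. Hence $\mathbb P(n_1=k)\le\bar n^k/k!$ for all $k$, and $\mathbb P(n_1\ge k)\sim\bar n^k/k!$ for $k=3,4$. This gives (D), $\mathcal T_3\asymp n^{3-2\gamma}$ and $\mathcal T_4\asymp n^{4-3\gamma}$. The rates follow from Theorems 3.2 and 3.3.

For the last two claims, apply Theorem 3.3 after replacing each $S_u$ with $n_u<4$ by the empty set. That design has rate $\min\{1,\mathcal T_4^{-1/2}\}$. ∎

## 4 Discussion

For sparse designs and wide density bounds, these results show how far the MDD test can be improved while keeping its freedom from assumptions in time. The required number of synchronous curves can fall from four to three, but not to two. The reduction needs regularity in the covariates, and its rate depends on their full dimension.

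The constant $\Lambda_0$ comes from a separation argument and is not explicit. For $p\ge2$ and $s>0$, Theorem 3.2(c) shows that $\Lambda_0^4\ge p/(p-1)$. The minimax exponent itself therefore depends on the density bound. We have not determined it for $\Lambda<\Lambda_0$.

The least favourable models have rough covariate densities and error distributions that change with time. Smooth densities, a common error distribution or smoothness in time define different problems, which our lower bound does not cover. Dense designs are excluded by (D).

Finally, the bandwidths and critical values in Theorem 3.2 depend on the constants of the model. They establish the rates. Practical calibration and numerical performance are not studied here.

## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Canonne, C. L., Diakonikolas, I., Kane, D. M. and Stewart, A. (2018). Testing conditional independence of discrete distributions. *Proc. 50th STOC*. arXiv:1711.11560.

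Freijeiro-González, L., Febrero-Bande, M. and González-Manteiga, W. (2022). Novel specification tests for additive concurrent model formulation based on martingale difference divergence. arXiv:2208.00701. Revised version in *TEST* (2023), doi:10.1007/s11749-023-00857-y.

Mostafaiy, B. and Dawood, M. A. (2026). Robust global testing for mean functions in sparse and dense functional and longitudinal data. arXiv:2610.38307.

Müller, U. U., Schick, A. and Wefelmeyer, W. (2003). Estimating the error variance in nonparametric regression by a covariate-matched U-statistic. *Statistics* 37.

Neykov, M., Balakrishnan, S. and Wasserman, L. (2021). Minimax optimal conditional independence testing. *Ann. Statist.* 49.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.

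Shao, X. and Zhang, J. (2014). Martingale difference correlation and its use in high-dimensional variable screening. *J. Amer. Statist. Assoc.* 109.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* 48.

Stone, C. J. (1985). Additive regression and other nonparametric models. *Ann. Statist.* 13.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* 36.

Zhang, X., Yao, S. and Shao, X. (2018). Conditional mean and quantile dependence testing in high dimension. *Ann. Statist.* 46.

## A Appendix

Section A.1 proves the upper bounds. Section A.2 reduces the lower bound to a construction at one instant, which occupies Sections A.3–A.5. The constants $c,C$ may change from line to line.

### A.1 Proof of Theorem 3.2

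**Mean and variance.** Each statistic $U$ is built from a kernel $\phi$ of order $k\in\{3,4\}$. Let $\vartheta_u$ be the mean of $\phi$ at instant $u$, and let $B$ bound its second moment at every instant. Then $\mathbb EU=\mathcal T^{-1}\sum_u\vartheta_u$.

Replace the average at each instant by the value of $\phi$ at one random ordered $k$-tuple. By Jensen's inequality, this can only increase the variance. Given the design and the tuples, the $u$-th term has mean $\mathbb 1\{n_u\ge k\}\vartheta_u$, and these means are independent over $u$. Two terms have zero conditional covariance if their tuples are disjoint, and covariance at most $B$ otherwise. Given that both tuples exist, they intersect with probability at most $k^2/n$. By (D),
$$\operatorname{Var}U\le\frac B{\mathcal T_k}+\frac{k^2B}n\le\frac{(1+16M)B}{\mathcal T_k}.\tag{6}$$

For $U_4$, formula (3) gives $\mathbb EU_4=\Delta$ and $B\le C$. Chebyshev's inequality proves (a).

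**The three-curve kernels.** Fix an instant and drop $u$. In this subsection $\|\cdot\|_2$ is the Lebesgue norm on $[0,1]^p$. Put $V=\|m-\int m\|_2^2$ and $v=\operatorname{Var}m(X)$, so that $V/\Lambda\le v\le\Lambda V$. Since $|X_j-X_j'|\le1$,
$$\sum_jMDD^2(Y\mid X_j)\le pv\le p\Lambda V.\tag{7}$$

Given the covariates, the errors contribute $2\operatorname{Var}\varepsilon$ to each square in (5). With $X,X',X''$ independent, it follows that
$$\vartheta=\mathbb E\big[K_h(X,X')\{(m(X)-m(X''))^2-(m(X)-m(X'))^2\}\big].$$
This vanishes when $m$ is constant. Let $\bar m_h$ be obtained by averaging $m$ over the cubes of side $h$. We have $\mathbb E[K_h(X,X')\mid X]\ge1/\Lambda$ and
$$\iint K_h(x,x')(m(x)-m(x'))^2\,dx\,dx'=2\|m-\bar m_h\|_2^2.$$
Therefore
$$\vartheta\ge2c_\Lambda V-2\Lambda^2\|m-\bar m_h\|_2^2,\qquad c_\Lambda=\Lambda^{-2}.\tag{8}$$

For the kernel $\sum_jK_h^{(j)}$, the conditional expectation is at least $p/\Lambda$. By additivity, the double integral equals $2(p-1)V+2\|m-\bar m_h\|_2^2$. So (8) holds with $c_\Lambda=p\Lambda^{-2}-(p-1)\Lambda^2$, which is positive in case (c).

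Take $h=1/(JN)$ with integers $J,N\ge1$. On each cube $Q$ of side $1/N$, the function $m-\int m$ is within $CN^{-s}$ of a polynomial $P$ of degree less than $s$. The Poincaré inequality and the equivalence of norms on polynomials give
$$\|P-\bar P_h\|_{L^2(Q)}\le Ch\|\nabla P\|_{L^2(Q)}\le CJ^{-1}\|P\|_{L^2(Q)}.$$
Squaring and summing over $Q$ yields $\|m-\bar m_h\|_2^2\le CJ^{-2}V+CN^{-2s}$. For a large enough constant $J$, (7) and (8) then give
$$\mathbb EU\ge c\Delta-CN^{-2s}.$$

Let $d=p$ in case (b) and $d=1$ in case (c). Conditional fourth moments of $Y$ are bounded, so $B\le CN^d$. Choose $N=\lceil\mathcal T_3^{1/(4s+d)}\rceil$. By (6), both $N^{-2s}$ and the standard deviation of $U$ are at most $C\mathcal T_3^{-2s/(4s+d)}$. Chebyshev's inequality proves (b) and (c).

Finally, $\Delta\le pL^2$, so the alternative is empty at any larger separation. This covers the case $\rho=1$. ∎

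### A.2 Reduction of Theorem 3.3 to one instant

Here a *model* is a law of $(X,Y)$ with $Y=m(X)+\varepsilon$, where $\varepsilon$ is centered and independent of $X$. It is *null* if $m$ is constant. Let $P_*$ be the product of the uniform law on $[0,1]^p$ and $N(0,1)$. We identify each model with its density with respect to $P_*$. For a finite signed measure $\Pi$ on models, write $\Pi^{(k)}=\int P^{\otimes k}\,d\Pi(P)$. From now on, $\|\cdot\|$ is the $L^2$ norm under the relevant power of $P_*$.

**Proposition A.1.** *There are positive constants $\Lambda_0,L_0,c_0,C_0$, depending only on $p$ and $s$, with the following property. For every integer $N\ge1$ and every $0<\delta\le N^{-s}$, there are probability measures $\Pi_0,\Pi_1$ on models such that:*

*(i) all their models satisfy (M1)–(M2) with $\Lambda_0,L_0$, and $m$ depends on at most one covariate;*

*(ii) $\Pi_0$ is carried by null models, and $\Pi_0\{P_*\}\ge c_0$;*

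*(iii) $\Pi_1\{MDD^2(Y\mid X_1)\ge c_0\delta^2\}\ge c_0$;*

*(iv) the differences $D_k=\Pi_1^{(k)}-\Pi_0^{(k)}$ satisfy*
$$D_1=D_2=0,\qquad\|D_3\|^2\le C_0\delta^4N^{-p},\qquad\|D_k\|^2\le C_0^k\delta^4\quad(k\ge4).$$

*Proof of Theorem 3.3.* By rescaling $Y$, we may assume $L=L_0$. Let $\delta^2=a\rho$, where $a\in(0,1]$ will be small. If $s>0$, take $N=\lfloor\delta^{-1/s}\rfloor$, so that $N^{-p}\le2^p\delta^{p/s}$. If $s=0$, take any $N$ with $N^p\ge\mathcal T_3$. In both cases,
$$\delta^4(\mathcal T_3N^{-p}+\mathcal T_4)\le Ca^2.$$

For $i=0,1$, draw the models of the $\mathcal T$ instants independently from $\Pi_i$. Given these models, let the values of each curve be independent over time. Let $\mathbb Q_i$ be the resulting law of the data, including the design. It is a product over instants.

By (ii), $\Pi_0^{(k)}\ge c_0$ pointwise. By (iv) and (D), the chi-square divergence at one instant is thus at most
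$$c_0^{-1}\sum_{k\ge3}\mathbb P(n_1=k)\|D_k\|^2\le\frac{C\delta^4(\mathcal T_3N^{-p}+\mathcal T_4)}{\mathcal T}\le\frac{Ca^2}{\mathcal T}.$$
Hence $\chi^2(\mathbb Q_1,\mathbb Q_0)\le e^{Ca^2}-1$. For small $a$, the total variation distance is at most $\eta/2$.

The first prior satisfies $H_0$. Under the second, (iii) and Chebyshev's inequality give $\Delta\ge c_0^2\delta^2/2$ except with probability at most $4/(c_0\mathcal T)$. Every test therefore has risk at least $1-\eta/2-4/(c_0\mathcal T)$ at separation $c_0^2a\rho/2$. ∎

### A.3 A cancellation lemma

Each coordinate will carry four shifted grids, whose cells receive hidden random marks. We first isolate the algebra of this construction.

Let $\mathcal A=\{1,\dots,p\}\times\{0,1,2,3\}$ index the grids. Let $\mathcal W$ be a finite set of response values. Let $\mathcal L$ be a finite set of labels, where each label $\ell$ carries a vector $z(\ell)\in\{0,1,2,3\}^p$. An *array* is a bounded measurable map $A:[0,1]^{\mathcal A}\to\mathbb R^{\mathcal L\times\mathcal W}$. We single out two kinds, both with bounded weights $\alpha_\ell\ge0$.

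- A *null array* has the form $A_{\ell w}(\tau)=\alpha_\ell(\tau)q_w$, where $q$ is a probability vector.
- An *active array* has the form $A_{\ell w}(\tau)=\alpha_\ell(\tau)\mathbb 1\{\theta(\tau_a)=w\}$, for some $a=(j,g)\in\mathcal A$ and measurable $\theta:[0,1]\to\mathcal W$. We require $\alpha_\ell\equiv0$ whenever $z_j(\ell)=g$.

A *pattern* $\pi=(\pi_a)_{a\in\mathcal A}$ assigns a partition of $\{1,2,3\}$ to each grid. Give every block of every $\pi_a$ an independent uniform variable on $[0,1]$, and let $\tau_a^l$ be the variable of the block containing $l$. Define
$$\Phi_\pi(A)=\mathbb E\big[A(\tau^1)\otimes A(\tau^2)\otimes A(\tau^3)\big].$$
Call $\pi$ *open* if, for some $j$, all four partitions $\pi_{(j,g)}$ consist of singletons. Put $\Phi(A)=(\Phi_\pi(A))_{\pi\text{ open}}$. Let $\mathcal V$ be the linear span of $\Phi(A)$ over all arrays. This space has finite dimension.

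**Lemma A.2.** *The convex cone generated by $\Phi(A)$ for active $A$, and by $\pm\Phi(A)$ for null $A$, is all of $\mathcal V$.*

*Proof.* Otherwise, some nonzero linear functional $\lambda$ on $\mathcal V$ is nonnegative on the cone. Extend it linearly, so that $\lambda(\Phi(A))=\sum_\pi\lambda_\pi(\Phi_\pi(A))$. Grouping the open patterns by the vector $\mathbf d=(3-|\pi_a|)_a\in\{0,1,2\}^{\mathcal A}$ gives
$$\lambda(\Phi(A))=\sum_{\mathbf d}Q_{\mathbf d}(A).$$
Each $Q_{\mathbf d}$ is a cubic form, continuous in the supremum norm, and at least one is not identically zero.

*Step 1: isolating one term.* For numbers $\kappa_a\ge1$, define
$$A^\kappa(\tau)=\Big(\prod_a\kappa_a\Big)A\big((\kappa_a\tau_a)_a\big)$$
if all $\kappa_a\tau_a\le1$, and $A^\kappa(\tau)=0$ otherwise. This operation preserves null arrays and active arrays. A change of variables gives
$$Q_{\mathbf d}(A^\kappa)=\Big(\prod_a\kappa_a^{d_a}\Big)Q_{\mathbf d}(A).$$
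Number the grids $a_1,\dots,a_{4p}$ and take $\kappa_{a_i}=t^{3^i}$. Distinct vectors $\mathbf d$ then produce distinct powers of $t$. Let $Q$ be the nonzero form with the highest power. Letting $t\to\infty$ shows that $Q\ge0$ on active arrays and $Q=0$ on null arrays. We will deduce $Q\equiv0$, which is a contradiction.

*Step 2: using an untied coordinate.* The vector $\mathbf d$ of $Q$ comes from an open pattern, so there is $j$ with $d_{(j,g)}=0$ for all $g$. Therefore $Q(A)=Q(\bar A)$, where $\bar A$ is the average of $A$ over the four variables $\tau_{(j,g)}$. Let $\mathcal B$ be the space of arrays that do not depend on these variables. Let $\mathcal B_g\subset\mathcal B$ consist of the arrays whose entries vanish when $z_j(\ell)=g$.

Every nonnegative $B\in\mathcal B_g$ equals $\bar A$ for an active array $A$. Indeed, let $\theta$ take each value of $\mathcal W$ on an interval of length $1/|\mathcal W|$, and put
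$$\alpha_\ell(\tau)=|\mathcal W|\,B_{\ell,\theta(\tau_{(j,g)})}(\tau).$$
Hence $Q\ge0$ on the nonnegative arrays of $\mathcal B_g$.

*Step 3: the zeros of a nonnegative cubic.* This step is a dual form of the moment matching of Canonne et al. (2018). Call $B\in\mathcal B_g$ *interior* if its entries with $z_j(\ell)\ne g$ are bounded below by a positive constant.

Let $B,B'$ be interior zeros of $Q$. The polynomial $t\mapsto Q((1-t)B+tB')$ is nonnegative on a neighbourhood of $[0,1]$, so its zeros at $0$ and $1$ are double. Its degree is at most three, so it vanishes identically. By homogeneity, sums of interior zeros are therefore interior zeros.

A nonnegative $B\in\mathcal B_g$ is the sum of its $|\mathcal W|$ columns. Each column is a null array, and it is a uniform limit of interior null arrays. Thus $Q(B)=0$. For a general $B\in\mathcal B_g$ and an interior $B'$, the polynomial $t\mapsto Q(B+tB')$ vanishes for all large $t$, hence also at $t=0$. So $Q$ vanishes on $\mathcal B_g$. By polarization, its symmetric trilinear form $\widetilde Q$ vanishes on $\mathcal B_g^3$.

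*Step 4: combining the four grids.* Split $B\in\mathcal B$ as $B_0+B_1+B_2+B_3$ according to the value of $z_j(\ell)$. Any three of these pieces lie in a common $\mathcal B_g$. Every term in the expansion of $\widetilde Q(B,B,B)$ is therefore zero. So $Q$ vanishes on $\mathcal B$, and by Step 2 on all arrays. ∎

### A.4 Matching samples of size three

We now begin the proof of Proposition A.1. All constants depend only on $p$ and $s$. All functions of $x$ are 1-periodic in each coordinate.

**Basic functions.** If $s>0$, fix an integer $R$ with $2s(R-1)\ge p$. Fix a smooth 1-periodic function $\psi:\mathbb R\to[0,1]$ that vanishes near the integers and equals $1$ at distance at least $1/8$ from them. Put $\psi_0(x)=\cos^2(\pi x_1)$. If $s=0$, take instead $R=1$, $\psi\equiv1$ and $\psi_0(x)=\mathbb 1\{x_1\bmod1<1/2\}$. In both cases, let $\mathcal W=\{0,1/R,\dots,1\}$.

For $a=(j,g)$, put
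$$\psi_a(x)=\psi(Nx_j-g/4),\qquad c_a(x)=\lfloor Nx_j-g/4\rfloor\bmod N.$$
Let $z_j(x)$ be the unique $g$ with $Nx_j-g/4\in[-1/8,1/8)+\mathbb Z$. Then
$$\psi_{(j,g)}(x)=1\quad\text{whenever }z_j(x)\ne g.\tag{9}$$

The labels are the triples $\ell=(z,a,r)$ with $z\in\{0,1,2,3\}^p$, $a\in\mathcal A\cup\{0\}$ and $0\le r\le R$. With the convention $0^0=1$, set
$$z(\ell)=z,\qquad b_\ell(x)=\mathbb 1\{z(x)=z\}\,\psi_a(x)^r\in[0,1].$$
The sets $\mathcal L$ and $\mathcal W$ do not depend on $N$.

Let $\xi=(\xi_{a,c})$ be independent uniform marks of the cells, and put $\tau(x)=(\xi_{a,c_a(x)})_{a\in\mathcal A}$. Three points determine a pattern according to the cells they share. Their mark vectors have exactly the joint law used to define $\Phi_\pi$.

**Representing models by arrays.** Consider a weight $F(x)\ge0$ and a variable $W\in[0,1]$ with a given law at each $x$. Both may depend on $\xi$. Let $\mu_r(x)$ be the $r$-th moment of $W$ at $x$, given $\xi$. We say that an array $A$ *represents* $(F,W)$ if
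$$F(x)\mu_r(x)=\sum_{\ell,w}A_{\ell w}(\tau(x))\,b_\ell(x)\,w^r,\qquad0\le r\le R.\tag{10}$$

To a null array, associate $W\sim q$. To an active array, associate $W=\theta(\tau_a(x))\psi_a(x)$. In both cases, the array represents $W$ with the weight $\sum_\ell\alpha_\ell(\tau(x))b_\ell(x)$. In the active case this follows from (9) and the restriction on $\alpha_\ell$.

The same $W$ with weight $1$ is also represented by an array, which may have negative entries and does not depend on $N$. In the null case, use $1=\sum_zb_{(z,0,0)}$. In the active case, let $\mathsf L_w$ be the Lagrange polynomials of $\mathcal W$. Then $W^r=\sum_w\mathsf L_w(W)w^r$ for $r\le R$. Expand $\mathsf L_w(\theta\psi_a)$ in powers of $\psi_a$, and use $\psi_a^{r'}=\sum_zb_{(z,a,r')}$. The same interpolation gives an array $A_0'$, not depending on $N$, that represents $F_0=1$ and $W_0=\psi_0(x)$.

**Cancelling the signal.** By Lemma A.2, finitely many vectors $\sigma_i\Phi(A_i)$, $1\le i\le I$, generate $\mathcal V$ as a convex cone. Here each $A_i$ is null or active, $\sigma_i=\pm1$, and $\sigma_i=1$ in the active case. Let $W_i$ be associated with $A_i$, and let $G_i$ represent $(1,W_i)$. For $\epsilon>0$, the array $A_i'=A_i+\epsilon G_i$ represents $(F_i,W_i)$, where
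$$F_i(x)=\epsilon+\sum_\ell\alpha_{i,\ell}(\tau(x))b_\ell(x)\in[\epsilon,C].$$

Vectors $v_i\in\mathcal V$ generate $\mathcal V$ as a cone exactly when $\max_i\lambda(v_i)>0$ for every linear functional $\lambda$ of norm one. By compactness, this property survives small perturbations within $\mathcal V$. Fix $\epsilon>0$ so small that it holds for the vectors $\sigma_i\Phi(A_i')$. Putting $\sigma_0=\beta_0=1$, we obtain constants $\beta_i\ge0$ such that
$$\sum_{i=0}^I\sigma_i\beta_i\,\Phi(A_i')=0.\tag{11}$$
None of these choices depends on $N$ or $\delta$.

For three points $x^1,x^2,x^3$ and $\mathbf r=(r_1,r_2,r_3)$, define
$$\Gamma_{\mathbf r}(x^1,x^2,x^3)=\sum_{i=0}^I\sigma_i\beta_i\,\mathbb E_\xi\prod_{l=1}^3F_i(x^l)\mu_{i,r_l}(x^l).$$
Then $|\Gamma_{\mathbf r}|\le C$ for all $\mathbf r$. Let $\mathcal E$ be the set of triples such that, in every coordinate, two of the three points are within circular distance $1/N$. Its measure is at most $(6/N)^p$, and every triple outside it has an open pattern. By (10) and (11),
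$$\Gamma_{\mathbf r}=0\ \text{ outside }\mathcal E\qquad\text{if }\max_lr_l\le R.\tag{12}$$
If $s=0$, then (12) holds for all $\mathbf r$, because every $W_i$ takes values in $\{0,1\}$.

**Preliminary priors.** Let $Z_i=\int F_i$ and $\mathcal Z=\sum_i\beta_i\mathbb EZ_i^3\in[1,C]$. Draw the pair $(i,\xi)$ from the law $\beta_iZ_i(\xi)^3\,d\mathbb P(\xi)/\mathcal Z$. The factor $Z_i^3$ will cancel the normalization of three covariate densities. Independently, draw a fair sign $\zeta$ and a map $\iota(x)=b\pm x$, with $b$ uniform on $[0,1]^p$ and another fair sign.

Let $X$ have density $f(x)=F_i(\iota x)/Z_i$, and let $\varepsilon_0\sim N(0,1)$ be independent of everything else. Define the models
$$P:\ Y=\zeta\delta W_i+\varepsilon_0,\qquad\qquad P^\circ:\ Y=\varepsilon_0,$$
where $W_i$ is generated at the point $\iota X$. Put $(P^1,P^0)=(P,P^\circ)$ if $\sigma_i=1$, and $(P^1,P^0)=(P^\circ,P)$ otherwise. Let $\widetilde\Pi_1$ and $\widetilde\Pi_0$ be the laws of $P^1$ and $P^0$.

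For a null array, $W_i$ is independent of $X$ and is absorbed into the intercept and the error. So $P^0$ is always null. All densities $f$ lie in $[1/\Lambda_0,\Lambda_0]$ for a constant $\Lambda_0\ge2$.

For an active array and $s>0$, the function $\theta(\tau_a)\psi_a$ is smooth, because $\psi_a$ vanishes near the cell boundaries. Its derivative of order $k\le\lceil s\rceil$ is bounded by $CN^k$. Hence $\|m\|_{C^s}\le C\delta N^s\le C$. This bound is immediate when $s=0$ or $i=0$. All these models therefore satisfy (i).

With probability $1/\mathcal Z$ we have $i=0$. Then $X$ is uniform and $m=\zeta\delta\,\psi_0\circ\iota$ is a function of $x_1$. The identity $|x-x'|=\int_0^1(\mathbb 1\{x\le t\}-\mathbb 1\{x'\le t\})^2dt$ gives
$$MDD^2(Y\mid X_1)=2\int_0^1\Big(\int_0^t(m-\mathbb Em)\,dx_1\Big)^2dt\ge c\delta^2.\tag{13}$$
Indeed, up to a sign and an additive constant, the inner integral is $\delta$ times a translate or reflection of a fixed nonconstant periodic function.

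**Distance between the mixtures.** Let $H_r$ be the orthonormal Hermite polynomials, and put $f_r(x)=f(x)\mu_{i,r}(\iota x)\in[0,\Lambda_0]$. The Hermite generating function gives
$$P(x,y)=\sum_{r\ge0}\frac{(\zeta\delta)^r}{\sqrt{r!}}f_r(x)H_r(y),\qquad P^\circ(x,y)=f_0(x).$$
Averaging over $\zeta$, the difference $\widetilde D_k=\widetilde\Pi_1^{(k)}-\widetilde\Pi_0^{(k)}$ is
$$\widetilde D_k=\sum_{\substack{\mathbf r\ne0\\|\mathbf r|\text{ even}}}\frac{\delta^{|\mathbf r|}}{\sqrt{\mathbf r!}}\ \mathbb E\Big[\sigma_i\prod_{l=1}^kf_{r_l}(x^l)\Big]\prod_{l=1}^kH_{r_l}(y^l),\tag{14}$$
where $|\mathbf r|=\sum_lr_l$ and $\mathbf r!=\prod_lr_l!$. The terms are orthogonal and $\delta\le1$, so
$$\|\widetilde D_k\|^2\le(e\Lambda_0^2)^k\delta^4.\tag{15}$$

For $k=3$, the expectation in (14) equals $\mathcal Z^{-1}\mathbb E_\iota\Gamma_{\mathbf r}(\iota x^1,\iota x^2,\iota x^3)$. The set $\mathcal E$ is invariant under $\iota$, so the terms covered by (12) contribute at most $C\delta^4N^{-p}$ to the squared norm. If $s=0$, there are no other terms. If $s>0$, the others contribute at most $C\delta^{2R+2}\le C\delta^4N^{-2s(R-1)}$. By the choice of $R$,
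$$\|\widetilde D_3\|^2\le C\delta^4N^{-p}.\tag{16}$$

### A.5 Matching samples of size two exactly

Instants with two curves may be far more numerous than those with three, so a small $\widetilde D_2$ is not enough. We remove it by adding null models.

Write $f\odot f'=(f\otimes f'+f'\otimes f)/2$. For fixed $x^1,x^2$, the map $x\mapsto\iota(x^1+x^2-x)$ has the same law as $\iota$. Hence $\mathbb E[\sigma_if_r(x^1)f_{r'}(x^2)]$ is symmetric in $x^1,x^2$, and therefore also in $r,r'$. Formula (14) becomes
$$\widetilde D_2=\sum_{\substack{r+r'\ge2\\ r+r'\text{ even}}}\frac{\delta^{r+r'}}{\sqrt{r!\,r'!}}\ \mathbb E[\sigma_i\,f_r\odot f_{r'}](x^1,x^2)\,(H_r\odot H_{r'})(y^1,y^2).\tag{17}$$

Let $\mathcal F$ be the set of densities on $[0,1]^p$ with values in $[1/\Lambda_0,\Lambda_0]$. Let $\mathcal G$ be the set of densities with respect to $N(0,1)$ that have $L^2$ norm at most $2$. Both sets are convex and contain $1$. For $f\in\mathcal F$ and $q\in\mathcal G$, the product $fq$ is a null model with $\mathbb EY^4\le2\sqrt{105}$, by the Cauchy–Schwarz inequality. It therefore satisfies (i). Now write
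$$f_r=\Lambda_0\{(1+f_r/\Lambda_0)-1\},\qquad H_r=(1+H_r^+)-(1+H_r^-).$$
After normalizing each summand, these identities express $f_r$ through two members of $\mathcal F$, and $H_r$ through two members of $\mathcal G$, with uniformly bounded coefficients. Moreover,
$$f\odot f'=2\Big(\frac{f+f'}2\Big)^{\otimes2}-\frac12f^{\otimes2}-\frac12f'^{\otimes2}.$$
Substituting in (17) gives a signed measure $\nu$ on $\mathcal F\times\mathcal G$, of total variation at most $C\delta^2$, such that
$$\widetilde D_2=\int(fq)^{\otimes2}\,d\nu(f,q).$$

We next modify $\nu$ so that it has little effect on triples. Let $\varrho$ be the signed measure on $\{0,\frac13,\frac23,1\}$ whose moments of orders $0,1,2,3$ are $1,1,1,0$. It exists because the Vandermonde matrix is invertible. Let $\nu_*$ be the image of $\nu\otimes\varrho\otimes\varrho$ under
$$(f,q,t,t')\longmapsto\{1+t(f-1)\}\{1+t'(q-1)\}.$$
It is carried by null models of the same form, and its total variation is at most $C\delta^2$. Consequently,
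$$\|\nu_*^{(k)}\|\le C\delta^2(2\Lambda_0)^k.\tag{18}$$

Expanding the products shows that $\nu_*^{(2)}=\widetilde D_2$ and
$$\nu_*^{(3)}=\sum_{S,S'\subsetneq\{1,2,3\}}\int\prod_{l\in S}(f(x^l)-1)\prod_{l\in S'}(q(y^l)-1)\,d\nu(f,q).$$
In any one of these $49$ terms, relabel the $x$ variables and, separately, the $y$ variables, so that $S,S'\subset\{1,2\}$. This preserves the norm, since all six variables are independent under $P_*^{\otimes3}$. The term is then obtained from $\widetilde D_2$ by centering in the listed variables and integrating out the others. That operation is an orthogonal projection. Since $\widetilde D_2$ is a marginal of $\widetilde D_3$,
$$\|\nu_*^{(3)}\|\le49\|\widetilde D_2\|\le49\|\widetilde D_3\|.\tag{19}$$

The total mass of $\nu_*$ is $\int\widetilde D_2\,dP_*^{\otimes2}=0$. Its positive and negative parts thus have a common mass $\omega\le C$. Let $\Pi_*$ be the point mass at $P_*$, and define
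$$\Pi_1=\frac{\widetilde\Pi_1+\nu_*^-+\Pi_*}{2+\omega},\qquad\Pi_0=\frac{\widetilde\Pi_0+\nu_*^++\Pi_*}{2+\omega}.$$
These are probability measures satisfying (i) and (ii), and (13) gives (iii). Finally,
$$D_k=\frac{\widetilde D_k-\nu_*^{(k)}}{2+\omega}.$$
Hence $D_2=0$, and its marginal $D_1$ also vanishes. The bound on $D_3$ follows from (16) and (19), and the bounds for $k\ge4$ follow from (15) and (18). This proves Proposition A.1, and with it Theorem 3.3. ∎
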